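# Density Estimation in Periodic Smoothing Spline ANOVA Models with Interactions: a Log-Normal Limit in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel ridge density estimator when its effective dimension is proportional to the sample size. In a correctly specified periodic smoothing spline ANOVA model of fixed dimension that contains interactions, the estimated log-density equals its linearization minus half the variance of that linearization, up to an error that vanishes in $L_1$. The estimator is inconsistent and has an explicit log-normal limit. Nevertheless, the classical formulas for its Kullback–Leibler loss remain exact, and a weighted bootstrap is consistent on average over the domain. We show that the expansion fails for a single uniform variable.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $p_0=e^{f_0}$ on $\mathcal X=[0,1]^r$, which we identify with the torus. Fix integers $m\ge1$ and $1\le q\le r$. For $k\in\mathbb Z^r$ put
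$$e_k(x)=e^{2\pi\mathrm i k^\top x},\qquad [k]=\{l:k_l\ne0\},\qquad \langle k\rangle=\prod_{l\in[k]}2\pi|k_l|,$$
and let $\mathbb I=\{k:|[k]|\le q\}$. The periodic smoothing spline ANOVA space $\mathcal H$ with interactions up to order $q$ consists of the real functions $f=\sum_{k\in\mathbb I}f_ke_k$ with $\|f\|_{\mathcal H}^2=\sum_k\langle k\rangle^{2m}|f_k|^2<\infty$. The kernel ridge density estimator is $\widehat p=e^{\widehat f}$, where
$$\widehat f=\operatorname*{argmin}_{f\in\mathcal H}\Big\{-\frac1n\sum_{i=1}^nf(X_i)+\int_{\mathcal X}e^{f}+\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{1.1}$$
Its effective dimension $h^{-1}$, and the effective dimension per observation $s$, are defined by
$$w_k=2\lambda\langle k\rangle^{2m},\qquad h^{-1}=\sum_{k\in\mathbb I}\frac1{1+w_k},\qquad s=\frac1{nh}.$$

Theorem 4 of Anonymous (2023) bounds the squared error of $\widehat f$ by $O_P(\lambda+s)$ when $nh^2\to\infty$. We ask what $\widehat f$ looks like when $s\to\gamma\in(0,\infty)$. The error at a typical point is then of order one, so the exponential in (1.1) cannot be replaced by its Taylor polynomial.

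The answer is simple when the model has interactions. Let $\theta=1/(2m)$, let $p_A$ be the marginal density of the coordinates in $A$, with $p_\emptyset=1$, and define
$$\tau=\binom rq^{-1}\sum_{|A|=q}p_A^{\,\theta-1},\qquad \sigma^2=(1-\theta)\,s\,\tau .\tag{1.2}$$
If $q\ge2$, $f_0\in\mathcal H$ and $s\to\gamma$, then Theorem 1 gives
$$\widehat f=f_0+g-\tfrac12\sigma^2+o_P(1)\quad\text{in }L_1,\tag{1.3}$$
where $g$ is an explicit centered sum of i.i.d. terms. Under the same conditions, Theorems 2 and 3 give four consequences.

1. The ratio $\widehat p/p_0$ is asymptotically log-normal over the domain.
2. The Kullback–Leibler loss in both directions, and the optimism of the log-likelihood, have exactly the limits that the quadratic approximation predicts.
3. Every ANOVA component of order less than $q$ converges to a deterministic limit, which is in general the wrong one.
4. A bootstrap with bounded weights of mean and variance one reproduces the law of the error on average over the domain. It also removes the bias in item 3.

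The expansion holds with a small relative error whenever $\lambda$ undersmooths by a power of $n$ and $s=o(\log\log n)$. Thus the effective dimension may exceed $n$. Theorem 4 shows that (1.3) fails for every $\gamma$ when $r=q=1$ and $p_0$ is uniform.

The estimator (1.1) goes back to Silverman (1982). Its linearization was studied by Cox and O'Sullivan (1990) and Gu and Qiu (1993). Growing exponential families were treated by Portnoy (1988), Barron and Sheu (1991) and Spokoiny (2022). All of these results need the effective dimension to be small compared with $n$. In regression, the Bahadur representation of Shang and Cheng (2013) and the ANOVA results of Liu, Li and Li (2023) and Cho and Liu (2026) assume at least $nh^2\to\infty$. Proportional limits are known for regression with many covariates, where classical likelihood formulas and standard bootstraps fail (Sur and Candès, 2019; El Karoui and Purdom, 2018). We know of no earlier limit theorem for (1.1) in this regime.

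Interactions matter for the following reason. The equivalent kernel is spread over about $(\log n)^{q-1}$ differently shaped boxes, so its normalized third moment vanishes when $q\ge2$. Consequently $e^{g-\sigma^2/2}-1-g$, although of order one, has almost no energy at the frequencies that the estimator fits.

Related ideas appear elsewhere. The normalized exponential is the Wick exponential of multiplicative chaos (Kahane, 1985). Nonlinear terms also disappear in the exponential field theory of Albeverio, Gallavotti and Høegh-Krohn (1979) and in the Riesz products of Temlyakov (1995). Our kernel estimates are of a type standard in hyperbolic cross approximation (Dũng, Temlyakov and Ullrich, 2018).

The main difficulty is that the likelihood grows only linearly as $f\to-\infty$, so it controls only an $L_1$ norm. Lemma 6 deals with this. All results concern the minimizer over the whole of $\mathcal H$, not its sketched versions, and the remainder bounds gain only a power of $\log n$.

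## 2. Some Lemmas

The following assumptions are in force in Sections 2–4.

**Assumption A.** *The integers $m\ge1$ and $2\le q\le r$ and the log-density $f_0\in\mathcal H$ are fixed.*

**Assumption B.** *The sequence $\lambda$ is deterministic, $\lambda=O(n^{-b_0})$ for some $b_0>2m/(2m+1)$, and $s=o(\log\log n)$.*

**Assumption C.** *The weights $W_1,W_2,\dots$ are i.i.d., bounded, nonnegative and independent of the data, with $\mathbb EW_i=1$ and $\mathbb EW_i^2=\nu$.*

Assumption B holds whenever $s\to\gamma\in(0,\infty)$, since then $\lambda\asymp\{n/(\log n)^{q-1}\}^{-2m}$. Let $\widehat f^*$ be the minimizer in (1.1) with $W_if(X_i)$ in place of $f(X_i)$. The choice $W_i\equiv1$ gives $\widehat f$ and $\nu=1$.

Write $\mathbb Pv=\int vp_0$ and $\mathbb P_nv=n^{-1}\sum_iv(X_i)$, and define
$$Zv=\frac1n\sum_{i=1}^nW_iv(X_i)-\mathbb Pv,\qquad G(x,y)=\sum_{k\in\mathbb I}\frac{e_k(x-y)}{p_{[k]}(y)+w_k},\qquad g(x)=ZG(x,\cdot).$$
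Then $g\in\mathcal H$. We write $\|\cdot\|_\alpha$ for the Lebesgue norms on $\mathcal X$, and put
$$\|u\|_{1,\lambda}=\|u\|_1+\lambda^{1/2}\|u\|_{\mathcal H},\qquad \|V\|_*^2=\sum_{k\in\mathbb I}\frac{|V_k|^2}{1+w_k}\le\|V\|_2^2,$$
where $V_k$ are the Fourier coefficients of $V$.

Let $\ell=\log n$ and $N=(2\lambda)^{-\theta}$, so that $w_k=(\langle k\rangle/N)^{2m}$. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le Ce^{Cs}b$. Constants may depend on the quantities in the assumptions and on fixed exponents, but not on $n$ or on points of $\mathcal X$. Since $N\lesssim h^{-1}=ns$, Assumption B gives
$$e^{Cs}=\ell^{o(1)},\qquad \log N\asymp\ell,\qquad \lambda\lesssim sn^{-c}\ \text{ for some }c>0.\tag{2.1}$$

**Lemma 1.** *Each $p_A$ takes values in $\mathcal T=[\min p_0,\max p_0]\subset(0,\infty)$ and is Hölder continuous of order $1/2$. The Fourier coefficients $c_j$ of $p_0$ are summable, with $\sum_{|j|_\infty>\ell}|c_j|\lesssim\ell^{-1/2}$. Moreover, $\tau\in\mathcal H$.*

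*Proof.* Let $\mathcal H_r$ be the space obtained for $q=r$. The Cauchy–Schwarz inequality gives the Hölder bound and the coefficient bounds for every element of $\mathcal H_r$. Together with
$$\sum_j\langle j\rangle^{-2m}\langle k-j\rangle^{-2m}\lesssim\langle k\rangle^{-2m},$$
it also shows that $\mathcal H_r$ is a Banach algebra (see also Lin, 2000).

The characters of the complexified algebra are point evaluations, because trigonometric polynomials are dense and the norm of $e_k$ grows polynomially. Hence $\mathcal H_r$ is closed under composition with functions analytic near the range. It therefore contains $p_0$, its marginals $p_A$, and $p_A^{\theta-1}$. The last function depends only on the coordinates in $A$, so it lies in $\mathcal H$ when $|A|=q$. □

**Lemma 2.** *We have $h^{-1}\asymp N\ell^{q-1}$, and the following statements hold uniformly in $t\in\mathcal T$.*

*(i) If $|A|=q$, then*
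$$h\sum_{[k]=A}\frac1{t+w_k}=\frac{t^{\theta-1}}{\binom rq}+O(\ell^{-1}),\qquad h\sum_{[k]=A}\frac t{(t+w_k)^2}=\frac{(1-\theta)t^{\theta-1}}{\binom rq}+O(\ell^{-1}).$$
*If $|A|<q$, both left sides are $O(\ell^{-1})$.*

*(ii) Let $\mathbb J_T$ be the set of $k\in\mathbb I$ having fewer than $q$ coordinates of modulus greater than $T$. Then $h\sum_{k\in\mathbb J_{2\ell^2}}(1+w_k)^{-1}\lesssim\ell^{-1}\log\ell$.*

*Proof.* Let $A\neq\emptyset$. By the elementary divisor estimate (Titchmarsh, 1986, Chapter 12), the number of $k$ with $[k]=A$ and $\langle k\rangle\le T$ is $C_{|A|}T(\log T)^{|A|-1}\{1+O(1/\log T)\}$. Partial summation gives, for $i=1,2$,
$$\sum_{[k]=A}\frac1{(t+w_k)^{i}}=C_{|A|}N(\log N)^{|A|-1}\Big\{\int_0^\infty\frac{d\omega}{(t+\omega^{2m})^i}+O(\ell^{-1})\Big\}.$$
For $i=1$ the integral is a constant multiple of $t^{\theta-1}$. For $i=2$ it is minus the derivative of that function. This proves the order of $h^{-1}$ and (i).

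For (ii) it suffices to consider $|[k]|=q$. If one nonzero coordinate has modulus $i\le2\ell^2$, the sum over the others is $O(N\ell^{q-2}/i)$. Summing over $i$ finishes the proof. □

For $z\in\mathcal X$, let $|z_l|$ denote the distance from $z_l$ to $\mathbb Z$, and put $\varrho(z)=\min_{|A|=q}\prod_{l\in A}|z_l|$. For $0<T\le N$, we say that a function $F$ *has scale $T$* if
$$|F(z)|\le C_aT^a\varrho(z)^{a-1}\quad\text{for every }a\in(0,1),$$
with $C_a$ independent of $n$ and $T$. The next lemma is also valid for $q=1$.

**Lemma 3.** *(i) Let $\Lambda$ be smooth on $(0,\infty)$ with $|(\omega\partial_\omega)^i\Lambda(\omega)|\lesssim(1+\omega^2)^{-1}$ for $0\le i\le q$. If $|A|\le q$ and $F=\sum_{[k]=A}\Lambda(\langle k\rangle/T)e_k$, then*
$$|F(z)|\le C_aT^a\prod_{l\in A}|z_l|^{a-1}\quad(0<a<1),\qquad \|F\|_1\lesssim\ell^{2q}.$$
*In particular, $F$ has scale $T$.*

*(ii) If $F$ has scale $T$ and $1<\alpha<\infty$, then $\|F\|_\alpha^\alpha\lesssim T^{\alpha-1}\ell^{q-1}$.*

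*(iii) Suppose that $F$ has scale $\delta N$, where $0<\delta\le1$, and $F'$ has scale $N$. Then $|F|*|F'|$ has scale $N$, and $\delta^{1/4}|F|*|F'|$ has scale $\delta N$.*

*Proof.* (i) Let $S_i(t)=2\sum_{j=1}^i\cos(2\pi jt)$. The mixed derivative of $\Lambda(\langle k\rangle/T)$ in the variables $k_l>0$, $l\in A$, is $(\omega\partial_\omega)^{|A|}\Lambda/\prod_lk_l$. Summation by parts in each variable therefore gives
$$|F(z)|\lesssim T^a\prod_{l\in A}\sum_{i\ge1}i^{-1-a}|S_i(z_l)|,$$
uniformly in $a\in(0,1)$. The first bound follows from $|S_i(t)|\lesssim\min(i,1/|t|)$. The second follows from $\|S_i\|_1\lesssim\log(2i)$ with $a=1/\ell$.

(ii) For $i\in\mathbb Z$, the set $\{2^{i-1}<T\varrho\le2^i\}$ has measure $O\{2^iT^{-1}(\ell+|i|)^{q-1}\}$. On this set $|F|\lesssim T2^{-i(1-a)}$. Sum over $i$, taking $a<1-1/\alpha$ for $i\ge0$ and $a>1-1/\alpha$ for $i<0$.

(iii) On the circle, $|t|^{a_1-1}*|t|^{a_2-1}\lesssim|t|^{a_1+a_2-1}$ when $a_1,a_2>0$ and $a_1+a_2<1$. Since $\varrho^{a-1}\asymp\sum_{|A|=q}\prod_{l\in A}|z_l|^{a-1}$, the same inequality holds for $\varrho$. Hence
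$$|F|*|F'|\lesssim(\delta N)^{3a/4}N^{a/4}\varrho^{a-1},$$
which implies both claims. □

Define
$$K_{A,t}=\sum_{[k]=A}\frac{e_k}{t+w_k},\qquad M_A=\sup_{t\in\mathcal T}\big(|K_{A,t}|+|\partial_tK_{A,t}|\big),\qquad M=\sum_{|A|\le q}\big(M_A+\|M_A\|_1\big).$$
The function $M$ is even and has scale $N$. It satisfies $M\gtrsim1$ and $|G(x,y)|+|\mathbb PG(x,\cdot)|\lesssim M(x-y)$. Lemmas 2 and 3 give
$$\begin{gathered}\|M\|_1\lesssim N^{1/4},\qquad \|M\|_{\sup}+\|M\|_2^2\lesssim ns,\\ \|M\|_3^3+\|M*M\|_3^3\lesssim(ns)^2\ell^{-1},\qquad \|M\|_4^4\lesssim(ns)^3\ell^{-2}.\end{gathered}\tag{2.2}$$
The negative powers of $\ell$ in the second line require $q\ge2$.

**Lemma 4.** *(i) Uniformly in $x$,*
$$hG(x,x)=\tau(x)+O(\ell^{-1}),\qquad h\,\mathbb PG^2(x,\cdot)=(1-\theta)\tau(x)+O(\ell^{-1/2}).$$

*(ii) There is a kernel $D$ with $|D(x,y)|\lesssim M(x-y)$ and $h\|D(\cdot,y)\|_*^2\lesssim\ell^{-1/2}$ such that, for all $v\in\mathcal H$,*
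$$\int p_0G(\cdot,y)v+2\lambda\langle G(\cdot,y),v\rangle_{\mathcal H}=v(y)+\int D(\cdot,y)v.\tag{2.3}$$

*Proof.* (i) The first formula follows from Lemma 2(i). For the second, we use Lemma 3(ii) with $q-1$ in place of $q$. It applies directly to $M_A$ when $|A|<q$. When $|A|=q$ and $l\in A$, it applies for fixed $z_l$ to $|z_l|M_A$, which has scale $N|z_l|$ in the other variables. We obtain
$$\|M_A\|_2^2\lesssim\frac1{h\ell}\quad(|A|<q),\qquad \int|z_l|M_A^2(z)\,dz\lesssim\frac1{h\ell}\quad(|A|=q,\ l\in A).\tag{2.4}$$

By (2.4) and Hölder continuity, $G(x,\cdot)$ is within $O\{(h\ell)^{-1/2}\}$ in $L_2$ of $\sum_{|A|=q}K_{A,p_A(x)}(x-\cdot)$. Square this sum and integrate against $p_0(y)\,dy$. In the term indexed by $(A,A')$, we may replace $p_0(y)$ by $p_{A\cup A'}(y)$ without error. By (2.4) and Cauchy–Schwarz, replacing it further by $p_{A\cup A'}(x)$ costs $O(h^{-1}\ell^{-1/2})$. Parseval's identity then leaves
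$$\sum_{|A|=q}\sum_{[k]=A}\frac{p_A(x)}{(p_A(x)+w_k)^2},$$
and Lemma 2(i) applies.

(ii) Identity (2.3) and the pointwise bound hold with
$$D(x,y)=\sum_{k\in\mathbb I}\frac{p_0(x)-p_{[k]}(y)}{p_{[k]}(y)+w_k}\,e_k(x-y).$$
Fix $y$. Put $b_k=(p_{[k]}(y)+w_k)^{-1}$ for $k\in\mathbb I$, and $b_k=0$ otherwise. Since $p_A=\sum_{[j]\subseteq A}c_je_j$, the coefficient of $D(\cdot,y)$ at $k\in\mathbb I$ is
$$e_{-k}(y)\sum_jc_je_j(y)\Delta_{jk},\qquad \Delta_{jk}=b_{k-j}-I([j]\subseteq[k])\,b_k.$$
For every $j$ we have $h\sum_k\Delta_{jk}^2\lesssim1$.

Now let $|j|_\infty\le\ell$. There are three cases.

- If $k\in\mathbb I\setminus\mathbb J_{\ell^2}$ and $[j]\not\subseteq[k]$, then $k-j$ has more than $q$ nonzero coordinates, so $\Delta_{jk}=0$.
- If $k\in\mathbb I\setminus\mathbb J_{\ell^2}$ and $[j]\subseteq[k]$, then $[k-j]=[k]$ and $w_{k-j}/w_k=1+O(\ell^{-1})$, so $|\Delta_{jk}|\lesssim b_k/\ell$.
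- If $k\in\mathbb J_{\ell^2}$, then $k-j$ lies in $\mathbb J_{2\ell^2}$ or outside $\mathbb I$.

Lemma 2(ii) thus gives $h\sum_{k\in\mathbb I}\Delta_{jk}^2\lesssim\ell^{-1}\log\ell$ for these $j$. By Minkowski's inequality and Lemma 1, $h\|D(\cdot,y)\|_*^2\lesssim\ell^{-1}\log\ell$. □

Write $g=\sum_i\kappa_i$, where $\kappa_i(x)=n^{-1}\{W_iG(x,X_i)-\mathbb PG(x,\cdot)\}$. Note that
$$|\kappa_i(x)|\lesssim M(x-X_i)/n\lesssim s.$$
Define
$$\widetilde g=g-\tfrac\nu2\sigma^2,\qquad \mathcal E=e^{\widetilde g},\qquad \mu=\mathbb E\mathcal E,\qquad Q=\mathcal E-1-g,\qquad \phi(t)=e^t-1-t.$$

**Lemma 5.** *(i) We have $n\mathbb E\kappa_1^2=\nu\sigma^2+O(s\ell^{-1/2})$ and $|\mu-1|\lesssim s\ell^{-1/3}$. For each fixed real $t$, $\mathbb E\mathcal E^t\preceq1$ and $\mathbb E\phi(t\widetilde g)\preceq s$.*

*(ii) $\mathbb E\|p_0Q\|_*^2\lesssim s\ell^{-1/2}$.*

*Proof.* (i) The variance formula follows from Lemma 4(i) and $|\mathbb PG(x,\cdot)|\lesssim N^{1/4}$. By (2.2), $n\mathbb E|\kappa_1|^3\lesssim s^2/\ell$. Expanding $e^{t\kappa_1}$ to second order and using (2.1), we get
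$$\log\mathbb Ee^{tg}=n\log\mathbb Ee^{t\kappa_1}=\tfrac12t^2\nu\sigma^2+O(s\ell^{-1/3}).$$
The other claims follow, since $\mathbb E\phi(t\widetilde g)=\mathbb E\mathcal E^t-1+t\nu\sigma^2/2$.

(ii) Let $\xi_i=e^{\kappa_i}/\mathbb Ee^{\kappa_i}-1$. Then $\mathbb E\xi_i=0$ and $\mathcal E=\mu\prod_i(1+\xi_i)$, so
$$Q=(\mu-1)+\sum_i(\mu\xi_i-\kappa_i)+\mu Q_2,\qquad Q_2=\sum_{B\subseteq\{1,\dots,n\},\,|B|\ge2}\ \prod_{i\in B}\xi_i.\tag{2.5}$$
Since $0\le\mathbb Ee^{\kappa_i}-1\preceq s/n$, we have $|\xi_i-\kappa_i|\preceq\kappa_i^2+s/n$. By (2.2),
$$n\mathbb E(\xi_1-\kappa_1)^2\lesssim s/\ell,\qquad n\mathbb E\xi_1^2\lesssim s,\qquad |\xi_i(x)|\preceq M(x-X_i)/n.\tag{2.6}$$
Hence the first two terms in (2.5) have second moment $O(s\ell^{-1/2})$ at every point.

For the third term, let $\Gamma=n\mathbb E\xi_1(x)\xi_1(x')$. By (2.6), $|\Gamma|\lesssim s$ and $|\Gamma|\preceq(M*M)(x-x')/n$. Therefore
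$$|\mathbb EQ_2(x)Q_2(x')|=\Big|\sum_{i\ge2}\binom ni\Big(\frac\Gamma n\Big)^i\Big|\le\Gamma^2e^{|\Gamma|}\preceq\frac{(M*M)^2(x-x')}{n^2}.$$
The quadratic form $\|\cdot\|_*^2$ has convolution kernel $\sum_AK_{A,1}$, which is bounded by $M$. Thus
$$\mathbb E\|p_0\mu Q_2\|_*^2\preceq n^{-2}\int M\,(M*M)^2\le n^{-2}\|M\|_3\|M*M\|_3^2\overset{\text{(a)}}{\lesssim}s^2/\ell,$$
where (a) uses (2.2). The claim follows from (2.1). □

## 3. Uniform Bound

Let $Y_i=(X_i,W_i)$, and let $V(x)$ be a function of $x,Y_1,\dots,Y_n$ that is bounded for each $n$. We call $V$ *stable* if there are a deterministic $F\ge0$ of scale $N$ and fields $V^{(i)}$ not depending on $Y_i$ such that, for every fixed $\alpha\ge2$,
$$\big[\mathbb E\{|V(x)-V^{(i)}(x)|^\alpha\mid Y_i\}\big]^{1/\alpha}\preceq F(x-X_i)/n\quad\text{uniformly in }i\text{ and }x.$$

Stability is preserved by sums, centering, multiplication by $p_0$, and composition with $1$-Lipschitz functions. The fields $g$ and $\overline D(x)=ZD(x,\cdot)$ are stable, as one sees by deleting the $i$th centered summand. So is $\mathcal E$. Indeed, $\mathcal E^{(i)}=\mathcal Ee^{-\kappa_i}$ does not depend on $Y_i$, its moments are $\preceq1$ by Lemma 5(i), and $|e^{\kappa_i(x)}-1|\preceq M(x-X_i)/n$.

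**Lemma 6.** *If $V$ is stable and $\beta\in(0,1]$ is fixed, then*
$$\sup_{0\ne u\in\mathcal H}\frac{|\int Vu|}{\|u\|_{1,\lambda}}=O_P\Big\{\|\mathbb EV\|_{\sup}+\ell^{m\beta}\big(\mathbb E\|V\|_*^2\big)^{1/2}+\ell^{-\beta/8}\sqrt s\Big\}.$$

*Proof.* The mean contributes at most $\|\mathbb EV\|_{\sup}$, so assume $\mathbb EV=0$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\delta\le1$ let
$$J_\delta=\sum_{k\in\mathbb I}\chi\{\langle k\rangle/(\delta N)\}\,e_k.$$
By Lemma 3(i), $J_\delta$ has scale $\delta N$ and $\|J_\delta\|_1\lesssim\ell^{2q}$.

*Step 1: a moment bound.* We show that every centered stable field satisfies, for fixed $\alpha\ge2$ and uniformly in $\delta$ and $x$,
$$\{\mathbb E|J_\delta*V(x)|^\alpha\}^{1/\alpha}\preceq\delta^{1/4}\sqrt s.\tag{3.1}$$
Put $R_i=J_\delta*(V-V^{(i)})(x)$ and $F_\delta=|J_\delta|*F$. Minkowski's inequality gives
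$$\{\mathbb E(|R_i|^\alpha\mid Y_i)\}^{1/\alpha}\preceq F_\delta(x-X_i)/n.$$

Let $\mathbb E_i$ denote expectation given $Y_1,\dots,Y_i$. Then $J_\delta*V(x)=\sum_id_i$ with martingale differences $d_i=(\mathbb E_i-\mathbb E_{i-1})R_i$, and $(\mathbb E|d_i|^\alpha)^{1/\alpha}\preceq\|F_\delta\|_\alpha/n$. Jensen's inequality, followed by Minkowski's inequality for the integral over $Y_i$, gives
$$\{\mathbb E(\mathbb E_{i-1}d_i^2)^{\alpha/2}\}^{2/\alpha}\le\mathbb E\big[\{\mathbb E(|R_i|^\alpha\mid Y_i)\}^{2/\alpha}\big]\preceq\|F_\delta\|_2^2/n^2.$$

Rosenthal's inequality for martingales (Hall and Heyde, 1980, Theorem 2.12) states that
$$\mathbb E\Big|\sum_id_i\Big|^\alpha\le C_\alpha\Big\{\mathbb E\Big(\sum_i\mathbb E_{i-1}d_i^2\Big)^{\alpha/2}+\sum_i\mathbb E|d_i|^\alpha\Big\}.$$
Hence
$$\{\mathbb E|J_\delta*V(x)|^\alpha\}^{1/\alpha}\preceq n^{-1/2}\|F_\delta\|_2+n^{1/\alpha-1}\|F_\delta\|_\alpha\overset{\text{(a)}}{\lesssim}\delta^{-1/4}\big\{(\delta s)^{1/2}+(\delta s)^{1-1/\alpha}\big\},$$
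where (a) uses Lemma 3(ii) and (iii). This proves (3.1).

*Step 2: high frequencies and clipping.* Take $\delta=\ell^{-\beta}$ and $\eta=\delta^{1/8}\sqrt s$. All frequencies of $u-J_\delta*u$ satisfy $w_k\ge\delta^{2m}$, so
$$\Big|\int V\,(u-J_\delta*u)\Big|\le2\delta^{-m}\|V\|_*\,\lambda^{1/2}\|u\|_{\mathcal H}.\tag{3.2}$$

It remains to bound $\int(J_\delta*V)u$. Write $J_\delta*V=V'+V''$, where $V'$ is $J_\delta*V$ clipped to $[-\eta,\eta]$. Then $|\int V'u|\le\eta\|u\|_1$. By (3.1),
$$\mathbb EV''(x)^2\le\eta^{2-\alpha}\,\mathbb E|J_\delta*V(x)|^\alpha\preceq\eta^2\delta^{\alpha/8}.$$
As $\alpha$ is arbitrary, this is $O(s\ell^{-C})$ for every fixed $C$. In particular, $\|\mathbb EV''\|_{\sup}=o(\eta)$.

The field $U=V''-\mathbb EV''$ is again stable. This is because $V''$ is a $1$-Lipschitz function of $J_\delta*V$, and $F_\delta$ has scale $N$.

*Step 3: the part removed by clipping.* Choose $j_0$ with $2^{j_0}\asymp\ell^{16(q+1)}$, and decompose
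$$u=(u-J_{2^{-j_0}}*u)+\sum_{j\ge j_0}u_j,\qquad u_j=(J_{2^{-j}}-J_{2^{-j-1}})*u.$$
The sum is finite, and $J_{2^{1-j}}*u_j=u_j$. Moreover,
$$\|u_j\|_1\lesssim\ell^{2q}\|u\|_1,\qquad \|u_j\|_2\lesssim2^{jm}\lambda^{1/2}\|u\|_{\mathcal H}.$$
Take $\alpha=16m$, with conjugate exponent $\alpha'$. Interpolation gives
$$\|u_j\|_{\alpha'}\le\|u_j\|_1^{1-2/\alpha}\|u_j\|_2^{2/\alpha}\lesssim\ell^{2q}2^{j/8}\|u\|_{1,\lambda}.$$

We treat the first piece of $u$ as in (3.2), and the others by Hölder's inequality. This yields
$$\sup_u\frac{|\int Uu|}{\|u\|_{1,\lambda}}\lesssim2^{j_0m}\|U\|_2+\ell^{2q}\sum_{j\ge j_0}2^{j/8}\|J_{2^{1-j}}*U\|_\alpha.$$
The first term has expectation $O(\sqrt s/\ell)$ by Step 2. By (3.1) applied to $U$, the second has expectation $\preceq\ell^{2q}2^{-j_0/8}\sqrt s\asymp\sqrt s/\ell^2$. Both terms are $O_P(\eta)$. □

## 4. Asymptotic Expansion

**Theorem 1.** *Under Assumptions A–C, let $\widetilde f=f_0+g-\nu\sigma^2/2$ and $u=\widehat f^*-\widetilde f$. Then*
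$$\|u\|_1^2+\lambda\|u\|_{\mathcal H}^2+\int\big(e^{\widehat f^*}-e^{\widetilde f}\big)u=O_P\Big\{\frac{(\log n)^{-1/(64m)}}{nh}\Big\}.$$

The integral is the symmetrized Kullback–Leibler divergence between $e^{\widehat f^*}$ and $e^{\widetilde f}$.

*Proof.* Put $\widehat p^*=e^{\widehat f^*}$, $\widetilde p=p_0\mathcal E$, $\epsilon=\ell^{-1/(128m)}$ and $\eta=\epsilon^2\sqrt s$. By Lemma 1, $u\in\mathcal H$. The objective is smooth and strongly convex on $\mathcal H$, so $\widehat f^*$ exists and satisfies
$$\int(\widehat p^*-p_0)v+2\lambda\langle\widehat f^*,v\rangle_{\mathcal H}=Zv\quad\text{for all }v\in\mathcal H.\tag{4.1}$$
Apply $Z$ to (2.3) in the variable $y$ and subtract the result from (4.1). This gives
$$\int(\widehat p^*-\widetilde p)v+2\lambda\langle u,v\rangle_{\mathcal H}=-\int(p_0Q+\overline D)v-2\lambda\big\langle f_0-\tfrac\nu2\sigma^2,v\big\rangle_{\mathcal H}.$$

The field $V=p_0Q+\overline D$ is stable. Lemmas 4(ii) and 5 give $\|\mathbb EV\|_{\sup}\lesssim s\ell^{-1/3}$ and $\mathbb E\|V\|_*^2\lesssim s\ell^{-1/2}$. We apply Lemma 6 with $\beta=1/(8m)$, and use (2.1) for the last term. Uniformly in $v\in\mathcal H$,
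$$\Big|\int(\widehat p^*-\widetilde p)v+2\lambda\langle u,v\rangle_{\mathcal H}\Big|\le O_P(\eta)\|v\|_{1,\lambda}.\tag{4.2}$$

Next we raise $\widetilde p$ where it is small. Let $\zeta=(\log\epsilon-\widetilde g)_+$ and $\overline p=\widetilde pe^\zeta=p_0\max(\mathcal E,\epsilon)$. For fixed $t\ge1$ and large $n$, we have $\phi(-t\widetilde g)\ge\epsilon^{-t}e^{t\zeta}/2$ on $\{\zeta>0\}$. Taking $t$ large, Lemma 5(i) gives
$$\mathbb E(\zeta+\zeta^2)\lesssim\epsilon^t\,\mathbb E\phi(-t\widetilde g)\lesssim s/\ell\le\eta^2.$$
Thus $\|\zeta\|_1+\int\overline p\zeta=O_P(\eta^2)$. The field $\overline p-\widetilde p=p_0(\epsilon-\mathcal E)_+$ is stable and is at most $p_0\zeta$. By Lemma 6, (4.2) remains true with $\overline p$ in place of $\widetilde p$.

Let $\overline u=u-\zeta=\log(\widehat p^*/\overline p)$. Since $t(e^t-1)\ge t^2/(1+|t|)$,
$$(\widehat p^*-\overline p)u\ge\epsilon p_0\frac{\overline u^2}{1+|\overline u|}-\overline p\zeta.$$
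Put $y_1=\|\overline u\|_1$ and $y_2=\lambda^{1/2}\|u\|_{\mathcal H}$. Taking $v=u$ and using Jensen's inequality, we obtain, for some $c>0$,
$$c\epsilon\frac{y_1^2}{1+y_1}+2y_2^2\le O_P(\eta)(y_1+y_2)+O_P(\eta^2).$$

The term $O_P(\eta)y_2$ is at most $y_2^2+O_P(\eta^2)$. Because $\eta/\epsilon\to0$, it follows that $y_1\le1$ with probability tending to one. The same inequality then gives $y_1+y_2=O_P(\eta/\epsilon)$. Hence
$$\|u\|_{1,\lambda}=O_P(\epsilon\sqrt s).\tag{4.3}$$
Finally, (4.2) with $v=u$ gives $\int(\widehat p^*-\widetilde p)u=O_P(\epsilon^3s)$. □

The usual Bahadur term $g^\circ\in\mathcal H$ solves $\int p_0g^\circ v+2\lambda\langle g^\circ,v\rangle_{\mathcal H}=Zv$ for all $v\in\mathcal H$. By (2.3),
$$\|g-g^\circ\|_{1,\lambda}\lesssim\|\overline D\|_*=O_P(\ell^{-1/4}\sqrt s).$$
So (4.3) also holds with $g^\circ$ in place of $g$.

### 4.1. Loss and Limit Distribution

In this subsection $W_i\equiv1$. For positive functions let $KL(p,p')=\int\{p\log(p/p')-p+p'\}$. Let $\Pi_Af=\sum_{[k]=A}f_ke_k$ be the ANOVA component of $f$ indexed by $A$. Let $\mathcal N$ be a standard normal variable with distribution function $\Phi$.

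**Theorem 2.** *Suppose that Assumptions A and B hold.*

*(i) Both $KL(p_0,\widehat p)$ and $KL(\widehat p,p_0)$ equal*
$$\{1+o_P(1)\}\,\frac{(1-\theta)\,\mathbb P\tau}{2nh},$$
*and the optimism satisfies*
$$(\mathbb P_n-\mathbb P)(\widehat f-f_0)=\{1+o_P(1)\}\,\frac{\mathbb P\tau}{nh}.$$

*If in addition $s\to\gamma\in(0,\infty)$, put $\sigma_\gamma^2=(1-\theta)\gamma\tau$. Then the following limits hold in probability.*

*(ii) For every bounded measurable $\Psi(x,t)$ that is uniformly Lipschitz in $t$,*
$$\int\Psi\{x,\widehat f(x)-f_0(x)\}\,dx\to\int\mathbb E\Psi\big\{x,\sigma_\gamma(x)\mathcal N-\tfrac12\sigma_\gamma^2(x)\big\}\,dx.$$
*In particular, $\|\widehat p-p_0\|_1\to2\,\mathbb P\{2\Phi(\sigma_\gamma/2)-1\}>0$.*

*(iii) If $|A|<q$, then $\|\Pi_A(\widehat f-f_0+\sigma_\gamma^2/2)\|_1\to0$.*

*Proof.* (i) We first replace $\widehat f$ by $\widetilde f$. The definitions and (4.1) give
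$$\begin{aligned}KL(p_0,\widehat p)-KL(p_0,\widetilde p)&=KL(\widetilde p,\widehat p)+\int(\widetilde p-p_0)u,\\ KL(\widehat p,p_0)-KL(\widetilde p,p_0)&=KL(\widehat p,\widetilde p)+\int(\widehat p-\widetilde p)\widetilde g,\\ Zu&=\int(\widehat p-\widetilde p)u+\int(\widetilde p-p_0)u+2\lambda\langle\widehat f,u\rangle_{\mathcal H}.\end{aligned}$$
We claim that every term on the right is $o_P(s)$. Theorem 1 covers the two divergences and their sum $\int(\widehat p-\widetilde p)u$.

The field $\widetilde p-p_0$ is stable, and $\mathbb E(\mathcal E-1)^2\le\mathbb E\phi(2\widetilde g)\preceq s$. Lemma 6 with $\beta=1/(512m^2)$, together with (4.3), therefore gives $\int(\widetilde p-p_0)u=o_P(s)$.

Parseval's identity gives $\mathbb E(\|g\|_2^2+\lambda\|g\|_{\mathcal H}^2)\lesssim s$. So $\|\widetilde g\|_{1,\lambda}$ and $\lambda^{1/2}\|\widehat f\|_{\mathcal H}$ are $O_P(\sqrt s+s)$. The remaining two terms are then $o_P(s)$ by (4.3) and by (4.2) with $v=\widetilde g$. This proves the claim.

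Now $KL(p_0,\widetilde p)=\mathbb P\phi(\widetilde g)$ and $KL(\widetilde p,p_0)=\mathbb P\psi(\widetilde g)$, where $\psi(t)=te^t-e^t+1$. By Lemma 5(i) and (2.6),
$$\mu=1+o(s),\qquad \mathbb E(\mathcal Eg)=\mu n\mathbb E\kappa_1\xi_1=\sigma^2+o(s).$$
Since also $\mu\to1$, both $\mathbb E\phi(\widetilde g)$ and $\mathbb E\psi(\widetilde g)$ equal $\sigma^2/2+o(s)$, uniformly in $x$.

To bound the variances, note that $|\phi'(t)|$ and $|\psi'(t)|$ are at most $|t|e^{|t|}$. Replacing $\widetilde g$ by $\widetilde g^{(i)}=\widetilde g-\kappa_i$ changes $\phi(\widetilde g)$ or $\psi(\widetilde g)$ by at most
$$|\kappa_i|\,(|\widetilde g^{(i)}|+Cs)\,e^{|\widetilde g^{(i)}|+Cs}.$$
The factor multiplying $|\kappa_i|$ is independent of $X_i$. Its second moment is $\preceq s$, by Lemma 5(i) and $t^2e^{2|t|}\lesssim\phi(3t)+\phi(-3t)$. Minkowski's inequality and the Efron–Stein inequality show that each divergence has variance
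$$\preceq s\|M\|_1^2/n\lesssim s^2N^{-1/2}.$$
This proves the two loss formulas.

For the optimism, $Z(\widehat f-f_0)=Zg+o_P(s)$. We have $Zg=n^{-2}\sum_{i,j}G^c(X_i,X_j)$, where $G^c=G+O(\|M\|_1)$ is $G$ centered in both variables. By Lemma 4(i), the diagonal terms sum to $s\{\mathbb P_n\tau+o(1)\}$. The off-diagonal terms form a degenerate U-statistic with second moment $O(n^{-2}\|M\|_2^2)=O(s^2h)$.

(ii) By (4.3), we may replace $\widehat f-f_0$ by $\widetilde g$. If $\varrho(x-x')>0$, then
$$|\operatorname{Cov}\{g(x),g(x')\}|\lesssim(M*M)(x-x')/n\lesssim N^{1/2}\varrho(x-x')^{-1/2}/n\to0.$$
Also $n\mathbb E|\kappa_1|^3\to0$. By Lyapunov's theorem, $g(x)$ and $g(x')$ converge jointly to independent centered normal variables with variances $\sigma_\gamma^2(x)$ and $\sigma_\gamma^2(x')$. By dominated convergence, $\int\Psi(x,\widetilde g(x))\,dx$ has the stated limiting mean and vanishing variance.

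For the $L_1$ distance, take $\Psi(x,t)=p_0(x)(1-e^t)_+$ and use
$$\|\widehat p-p_0\|_1=2\int(p_0-\widehat p)_++\int\widehat p-1.$$
Here $\int\widehat p=1-2\lambda\int\widehat f\to1$ by (4.1), and $\mathbb E(1-e^{a\mathcal N-a^2/2})_+=2\Phi(a/2)-1$ for $a>0$.

(iii) The operator $\Pi_A$ is a signed sum of $2^{|A|}$ averaging operators, so it is bounded on $L_1$. Lemma 2(i) gives $\mathbb E\|\Pi_Ag\|_2^2\lesssim s/\ell$. The claim follows from (4.3). □

Part (iii) shows that the estimator can create interactions. Let $q=r=3$ and $p_0=p_1(x_1)p_2(x_2)p_3(x_3)$, with $p_1$ and $p_2$ not uniform. Then $\Pi_{\{1,2\}}f_0=0$, but $\Pi_{\{1,2\}}\widehat f$ converges to the nonzero function $-\frac12(1-\theta)\gamma\,\Pi_{\{1,2\}}(p_0^{\theta-1})$.

### 4.2. Bootstrap

Let $\Pr^*$ denote probability given the data. We now take $\nu=2$. For example, $W_i$ may be uniform on $\{0,2\}$.

**Theorem 3.** *Suppose that Assumptions A and C hold with $\nu=2$, and that $s\to\gamma\in(0,\infty)$. Then, in probability,*
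$$\int_{\mathcal X}\sup_{t\in\mathbb R}\Big|{\Pr}^*\{\widehat f^*(x)-\widehat f(x)\le t\}-\Pr\{\widehat f(x)-f_0(x)\le t\}\Big|\,dx\to0,$$
*and $\|\Pi_A(2\widehat f-\widehat f^*-f_0)\|_1\to0$ whenever $|A|<q$.*

*Proof.* Apply Theorem 1 with and without weights, and subtract. This gives
$$\widehat f^*(x)-\widehat f(x)=\frac1n\sum_{i=1}^n(W_i-1)G(x,X_i)-\frac12\sigma^2(x)+R(x),\qquad \|R\|_1=o_P(1).$$
The conditional variance of the sum is $n^{-2}\sum_iG^2(x,X_i)$. Its mean tends to $\sigma_\gamma^2(x)$ by Lemma 4(i), and its variance is $O(n^{-3}\|M\|_4^4)=o(1)$. The sum of the conditional third absolute moments has mean $O(n^{-2}\|M\|_3^3)=o(1)$. By the Berry–Esseen theorem, the conditional law of the sum converges in probability to that of $\sigma_\gamma(x)\mathcal N$, in Kolmogorov distance.

Since $\inf\sigma_\gamma>0$, adding $R(x)$ increases this distance by at most $\Pr^*\{|R(x)|>a\}+Ca$, for any $a>0$. Moreover,
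$$\int\Pr\{|R(x)|>a\}\,dx\le\mathbb E\min(1,\|R\|_1/a)\to0.$$
So the conditional law of $\widehat f^*(x)-\widehat f(x)$ approaches that of $\sigma_\gamma(x)\mathcal N-\sigma_\gamma^2(x)/2$ in integrated Kolmogorov distance. The same argument, applied to $g(x)$ and $u(x)$, gives the same limit for $\widehat f(x)-f_0(x)$.

The proof of Theorem 2(iii) also applies with weights, and gives $\|\Pi_A(\widehat f^*-f_0+\sigma_\gamma^2)\|_1\to0$. Combining this with Theorem 2(iii) proves the last claim. □

## 5. Limits of the Expansion

**Theorem 4.** *Let $r=q=1$, $p_0\equiv1$, $W_i\equiv1$ and $s\to\gamma\in(0,\infty)$.*

*(i) For every $m\ge1$ and every $\gamma$, the left side of the bound in Theorem 1 does not tend to zero in probability.*

*(ii) If $m=1$, then*
$$KL(p_0,\widehat p)\le2\log\big(\gamma/\sqrt2+\sqrt2/\gamma\big)+o_P(1).$$
*For $\gamma\ge23$, this is smaller than the value $\gamma/4$ given by the formula in Theorem 2(i).*

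*Proof.* (i) Here $N\asymp n$ and $G(x,y)=K(x-y)$. The function $K$ is the periodization of $Nk_m(N\cdot)$, where $k_m$ has Fourier transform $(1+\omega^{2m})^{-1}$. Both $k_m$ and $k_m'$ are bounded and decay exponentially. Hence $\|K\|_1\lesssim1$, and every fixed moment of $g(x)$, $g'(x)/N$ and $\mathcal E(x)$ is bounded.

Suppose that the left side tends to zero in probability. By Cauchy–Schwarz,
$$\|\widehat p-\widetilde p\|_1^2\le\int(\widehat p-\widetilde p)u\,\int(\widehat p+\widetilde p).$$
The last integral is $O_P(1)$ because $\int\widehat p=1-2\lambda\int\widehat f$. Thus $\|\widehat p-\widetilde p\|_1\to0$ in probability.

In Fourier coefficients, (4.1) says that $\widehat f=g-K*(\widehat p-1-\widehat f)$. Replacing $\widehat f,\widehat p$ by $\widetilde f,\widetilde p$ and using $\int K\to1$, we find that $\|K*Q\|_1\to0$ in probability. Bounded fourth moments then give $\mathbb E\|K*Q\|_2^2\to0$. For any $T>0$, splitting the frequencies at $\langle k\rangle=TN$ yields
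$$\mathbb E\|Q\|_2^2\le(1+T^{2m})^2\,\mathbb E\|K*Q\|_2^2+(TN)^{-2}\,\mathbb E\|(\mathcal E-1)g'\|_2^2.$$
Letting $n\to\infty$ and then $T\to\infty$, we get $\mathbb E\|Q\|_2^2\to0$.

On the other hand, $\kappa_1$ is bounded, so $\mathbb E\xi_1^2\asymp\mathbb E\kappa_1^2\asymp1/n$. Orthogonality in (2.5) gives
$$\mathbb EQ(x)^2\ge\mu^2\binom n2(\mathbb E\xi_1^2)^2\gtrsim1,$$
a contradiction.

(ii) We use a gradient bound in the manner of Modica (1985). Write $f=\widehat f$. Equation (4.1) becomes
$$2\lambda f''=e^f-c-\mathbb P_n,\qquad c=-2\lambda\int f=\int e^f-1.$$
Since $e^f-1\ge f$, we have $c\ge0$. Between observations, $\Xi=\lambda f'^2-e^f$ has derivative $-cf'$. At each observation, $f'$ drops by $1/(2n\lambda)$.

Suppose that $\Xi>0$ and $f'<0$ at some point. Moving to the right, $\Xi$ cannot decrease while $f'<0$. Hence $f'$ stays negative and bounded away from zero, which contradicts periodicity. The case $f'>0$ is symmetric. Therefore $\lambda f'^2\le e^f$, and $e^{-f/2}$ is Lipschitz with constant $1/(2\sqrt\lambda)$.

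At an observation, one of the one-sided derivatives has modulus at least $1/(4n\lambda)$, so $e^{-f(X_i)/2}\le4n\sqrt\lambda$. The mean distance to the nearest observation is one quarter of the sum of the squared spacings, which is $\{1+o_P(1)\}/(2n)$. Consequently
$$\int e^{-f/2}\le4n\sqrt\lambda+\frac{1+o_P(1)}{4n\sqrt\lambda}.$$
Since $h^{-1}\sim N/2$, we have $4n\sqrt\lambda\to\sqrt2/\gamma$. Jensen's inequality gives
$$KL(p_0,\widehat p)=-(1+2\lambda)\int f\le2(1+2\lambda)\log\int e^{-f/2},$$
which completes the proof. □

Some restriction on $s$ is also needed when $q\ge2$. Comparing $\widehat f$ with $0$ in (1.1) gives $\|\widehat f\|_{\mathcal H}\lesssim1/\lambda$, and hence $\int\widehat p\lesssim1$. Hölder continuity then gives $\|\widehat p\|_{\sup}\lesssim\lambda^{-2r}$, so $KL(\widehat p,p_0)\lesssim\log(1/\lambda)$. Thus Theorem 2(i) fails if $\lambda\ge n^{-C}$ and $s/\log n\to\infty$. We do not determine where between $\log\log n$ and $\log n$ the expansion breaks down.

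## References

Albeverio, S., Gallavotti, G. and Høegh-Krohn, R. (1979). Some results for the exponential interaction in two or more dimensions. *Communications in Mathematical Physics*, 70:187–192.

Anonymous (2023). Kernel ridge density estimation in smoothing spline ANOVA models: a random sketching approach. Manuscript dated October 18, 2023.

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19:1347–1369.

Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Annals of Statistics*, 18:1676–1695.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research*, 19(5):1–66.

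Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: theory. *Annals of Statistics*, 21:217–234.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Annales des Sciences Mathématiques du Québec*, 9:105–150.

Lin, Y. (2000). Tensor product space ANOVA models. *Annals of Statistics*, 28:734–755.

Liu, R., Li, K. and Li, M. (2023). Estimation and hypothesis testing of derivatives in smoothing spline ANOVA models. arXiv:2308.13905.

Modica, L. (1985). A gradient bound and a Liouville theorem for nonlinear Poisson equations. *Communications on Pure and Applied Mathematics*, 38:679–684.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16:356–366.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Annals of Statistics*, 41:2608–2638.

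Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10:795–810.

Spokoiny, V. (2022). Finite samples inference and critical dimension for stochastically linear models. arXiv:2201.06327.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116:14516–14525.

Temlyakov, V. N. (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *Journal of Complexity*, 11:293–307.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, second edition. Oxford University Press.
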